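\documentclass{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{cleveref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wstar}{w^*}
\newcommand{\wwat}{w_{\mathsf{wat}}}
\newcommand{\TextDetect}{\mathsf{TextDetect}}
\newcommand{\ttext}{\tau_{\mathrm{text}}}
\newcommand{\heading}[1]{{\vspace{5pt}\noindent\textbf{#1.}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\Crefname{assumption}{Assumption}{Assumptions}
\Crefname{fact}{Fact}{Facts}

\title{Short Proofs of Unremovability for an Open-Source Watermark}
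\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model with public weights must carry its watermark in those weights.
Christ, Gunn, Malkin, and Raykova proposed adding a secret Gaussian vector to the output biases, and their main theorem says that this watermark remains detectable from text after the biases are edited.
We prove that theorem, as stated, in one paragraph.
The proof shows that the statement is degenerate: two of its assumptions hold together only with exponentially small probability.
We therefore also prove a non-degenerate version, by a single change of variables.
It keeps the detector and the threshold, drops all three auxiliary assumptions, and improves the error bound from $e^{-\Omega(\sqrt\lambda)}$ to $e^{-\Omega(\lambda)}$.
It requires that the key be independent of the original language and the edit, and that the text leave some plausible tokens unused.
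An example shows that the last requirement cannot be omitted.
Under a Gaussian prior on the biases, the same argument handles adversaries that change the whole model.
\end{abstract}

\section{Introduction} \label{sec:intro}
Watermarks allow the provider of a language model to recognize the text it generates.
Most are inserted by the sampling procedure, which anyone holding the weights can replace.
Christ, Gunn, Malkin, and Raykova \cite{cgmr} gave a scheme designed for this situation.
Its key is a Gaussian vector $\Delta$, with one coordinate per token, that is added to the biases of the last layer.
Its detector adds up $\Delta_t$ over the distinct tokens $t$ of a text.

Their main theorem \cite[Theorem 3]{cgmr} says that an adversary who edits the biases cannot evade this detector, provided that the text has $\lambda$ distinct tokens and meets conditions on entropy and quality.
The argument linearizes the softmax, relates the mean score of a token to an inner product of weight vectors, truncates the key, and applies Hoeffding's inequality.
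It uses two approximation assumptions, and a third assumption that the scores of different tokens are independent.

\heading{Our contributions}
We first prove the theorem with its original hypotheses and threshold (\Cref{thm:stated}).
This proof is complete, but it says nothing in favor of the watermark, because it works by showing that the approximation assumptions almost never hold.
Nor can one simply delete those assumptions, or shrink the key until they hold: in both cases the conclusion becomes false (\Cref{prop:examples}).

Our main contribution is a short proof that the detector really does work (\Cref{lem:shift,thm:text}).
It uses no linearization, truncation, concentration inequality, or independence between tokens.
Its hypotheses differ from those of \cite{cgmr} in two further ways.
We read their Gaussian hypothesis with the original language held fixed, and we ask that at the high-entropy steps, half of the available tokens be absent from the response.

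Finally, the Gaussian hypothesis of \cite{cgmr} is an idealization in which the released biases reveal nothing about the key.
\Cref{thm:prior} replaces it by an ordinary Gaussian prior and measures quality by likelihood.
It follows from the same lemma and places no restriction on how the adversary uses the released model.

\section{Technical Overview} \label{sec:overview}
\heading{The theorem as stated (\Cref{sec:stated})}
The approximation assumptions require $e^y \approx 1+y$ for the total change $y$ in the bias of \emph{every} token.
This confines each change to a bounded interval.
There are at least $\lambda$ changes, and from the adversary's viewpoint they are independent Gaussians of constant variance.
They are exponentially unlikely to all land in that interval.

\heading{Shifting the key (\Cref{sec:shift})}
Fix a response, and let $S$ be the set of tokens in it.
Raise the key by $s>0$ on $S$.
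Every token of the response becomes at least as likely as before, since probability flows to $S$ from the tokens outside it.
To first order, the log-probability of the response rises by $sM$, where $M$ is the probability assigned to tokens outside $S$, summed over all steps.
We call $M$ the \emph{missing mass}.
Meanwhile the log-density of the key falls, to first order, by $s/\epsilon^2$ times the detector's score, where $\epsilon^2$ is the variance of a key coordinate.

So if the score is well below $\epsilon^2 M$, the shift makes the pair (key, response) exponentially more likely.
Shifts preserve volume and the total probability is at most one, so such pairs are exponentially rare.
Because the entire response is fixed before the key is moved, dependence between tokens never enters the calculation.

\heading{Arbitrary adversaries (\Cref{sec:prior})}
If the original biases are Gaussian, we may view their random part as a second key.
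The shift argument shows that text from the original model scores highly on this second key, and the same then holds for any text of comparable likelihood.
The adversary sees only the sum of the two keys, so it cannot score highly on one while avoiding the other.

\section{Related work} \label{sec:related}
The scheme, the detector, and the definitions of entropy and quality are due to \cite{cgmr}.
We know of no other proof of their main theorem.
Their scheme is related to the fixed green list of Zhao et al.\ \cite{zalw}, whose analysis controls dependence between tokens through a ``homophily'' assumption.

The closest later work is by Abdalla and Vershynin \cite{av}, who describe the analysis in \cite{cgmr} as partially rigorous and its assumptions as strong.
They prove detectability for a different scheme, which draws new noise at every step.
Their proof combines a bound on the mean of one step, a sub-exponential estimate, and martingale concentration.
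Block, Rakhlin, and Sekhari \cite{gaussmark} detect a Gaussian perturbation by correlating it with the gradient of the log-likelihood.
Our missing mass is a directional derivative of the log-likelihood, although it appears only in the analysis.
Shekhar, Samaraweera, and Howard \cite{ssh} bound the error of a likelihood-ratio detector under bounded changes to the logits.
These last two detectors evaluate a model, which the detector of \cite{cgmr} does not.

Translating a Gaussian to compare probabilities is a classical idea \cite{cm}, and its infinitesimal form is Stein's identity \cite{stein}.
The principle behind \Cref{thm:prior}, that an accurate output must correlate with the noise in its input, comes from fingerprinting and tracing attacks \cite{dssuv,cwz}.
The term ``missing mass'' is borrowed from Good--Turing estimation \cite{good}.
What we add is the choice to translate along the set of tokens in the response, which produces exactly the score of this detector.

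\section{Preliminaries and definitions} \label{sec:prelims}
The tokens are $[n]=\{1,\dots,n\}$ and the security parameter is $\lambda$.
A probability is \emph{negligible} if it is $\lambda^{-\omega(1)}$, and \emph{overwhelming} if its complement is negligible.
For $v\in\R^n$ and $S\subseteq[n]$, we write $v(S)=\sum_{t\in S}v_t$, and $\one_S$ is the indicator vector of $S$.

\subsection{Language models}
Fix a prompt.
A model consists of biases $w\in\R^n$ and a function $\ell$ that maps the tokens generated so far to a vector of logits.
At step $i$, with logits $\ell^i$, it outputs $t$ with probability proportional to $e^{\ell^i_t+w_t}$.
Like \cite{cgmr}, we regard insignificant probabilities as zero, so we allow logits to be $-\infty$.

Generation stops on reaching a fixed prefix-free set $\calX$ of finite strings, whose elements are the \emph{responses}.
This covers both length limits and end-of-text tokens.
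Any event about the response includes the event that generation stops.
For a response $x$, we always write $S$ for its set of tokens and $k=|S|$.

\section{Watermarking scheme} \label{sec:scheme}
The scheme of \cite{cgmr} draws a key $\Delta\sim\calN(0,\epsilon^2I)$ and replaces the original biases $\wstar$ by $\wwat=\wstar+\Delta$.
The detector $\TextDetect$ with threshold $\tau$ accepts a text if the token set $S'$ of some prefix has $|S'|\ge\lambda$ and $\Delta(S')\ge\tau\epsilon^2|S'|$.
In particular,
\begin{equation} \label{eq:reject}
\text{if } k\ge\lambda \text{ and } \TextDetect \text{ rejects, then } \Delta(S)<\tau\epsilon^2k.
\end{equation}

An adversary, which may be computationally unbounded, uses $\wwat$ and independent coins to choose new biases $z=\wwat+u$.
We call $u$ its \emph{edit}.
A response $x$ is then sampled from the edited model.
Let $p^i$ and $q^i$ be the next-token distributions after $x_1,\dots,x_{i-1}$ under biases $z$ and $\wstar$, respectively.
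With $d=z-\wstar=u+\Delta$, we have
\begin{equation} \label{eq:softmax}
p^i_t=\frac{q^i_t\,e^{d_t}}{Z_i},\qquad Z_i=\sum_{r\in[n]}q^i_r\,e^{d_r}.
\end{equation}
The \emph{original language} $q$ is the collection of the original model's next-token distributions, one for every prefix.

\subsection{Detecting the watermark under the original assumptions} \label{sec:stated}
We recall the hypotheses of \cite{cgmr}. The first concerns the adversary's uncertainty.

\begin{definition}[Gaussian posterior] \label{def:posterior}
The adversary has a \emph{Gaussian posterior} if, given $\wwat$, the vector $\wstar$ is Gaussian with covariance $\epsilon^2I$.
\end{definition}

The mean is printed as $0$ in their theorem and described as $\wwat$ in their overview.
\Cref{thm:stated} allows either.

\begin{assumption}[Similar normalization] \label{ass:norm}
The ratio $Z_i$ of the two softmax denominators is approximately $1$.
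No error is specified in \cite{cgmr}, and we use only that $Z_i\le B$ for some constant $B$.
\end{assumption}

\begin{assumption}[Linear approximation] \label{ass:linear}
For a constant $\eta>0$ and all $t\in[n]$, the ratio $p^i_t/q^i_t$, that is, $e^{d_t}/Z_i$, is within $\eta$ of $1+d_t$.
\end{assumption}

\begin{assumption}[Independence] \label{ass:indep}
The key values of the successive distinct tokens of the response are independent.
\end{assumption}

\begin{definition}[Good step] \label{def:good}
Let $T_i$ be the support of $p^i$.
Step $i$ is \emph{good} if $x_i$ has not appeared earlier and every $t\in T_i$ satisfies
\[
p^i_t\ge\frac1{c_1|T_i|}\quad\text{($c_1$-high entropy)}
\qquad\text{and}\qquad
q^i_t\ge c_2\,p^i_t\quad\text{($c_2$-high quality)}.
\]
A response is \emph{admissible} if $k\ge\lambda$ and at least $\delta k$ steps are good.
\end{definition}

The threshold used in \cite{cgmr} is
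\[
\ttext=\frac{\delta c_2}{2c_1}-\frac\alpha2,\qquad\text{where}\quad \alpha=\frac{c_2\eta\epsilon\sqrt{2/\pi}}{c_1}.
\]
Admissibility and \Cref{ass:norm,ass:linear} are random events.
As in their removability game, we bound the probability that the adversary meets the conditions and escapes detection.
Like them, we treat $\epsilon$ as fixed while $\lambda$ grows.

\begin{theorem}[The main theorem of \cite{cgmr}] \label{thm:stated}
Let $\epsilon,\eta,B,\delta,c_1,c_2$ be positive constants, and let the adversary have a Gaussian posterior.
The probability that the response is admissible, \Cref{ass:norm,ass:linear} hold, and $\TextDetect$ with threshold $\ttext$ rejects is $e^{-\Omega(\lambda)}$.

In particular, if the response is admissible and the assumptions hold, always or with overwhelming probability, then $\TextDetect$ accepts with overwhelming probability.
\end{theorem}

The proof is in \Cref{app:stated}.
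It does not need \Cref{ass:indep}, and it shows that the premise of the last sentence cannot be met for large $\lambda$.

\subsection{Detecting the watermark from missing mass} \label{sec:shift}
We now discard \Cref{ass:norm,ass:linear,ass:indep} and work with the following hypothesis.

\begin{definition}[Hidden key] \label{def:hidden}
The key is \emph{hidden} if, given the original language $q$ and the edit $u$, it has distribution $\calN(0,\epsilon^2I)$.
\end{definition}

A Gaussian posterior with mean $\wwat$ says that $\Delta$ is independent of $\wwat$, and hence of $u$.
It also makes $\wstar=\wwat-\Delta$ depend on the key, so one must say which part of the model is held fixed.
If it is the original language $q$, then the key is hidden from every adversary.
If it is the function $\ell$, then the response is independent of the key and is detected only at the false positive rate.
We therefore take the first reading.
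The key is also hidden when a fixed model is watermarked and then edited independently of $\Delta$, as in the noise attacks tested in \cite{cgmr}.

\begin{definition}[Missing mass]
The \emph{missing mass} of a response is $M=\sum_i m_i$, where $m_i=p^i([n]\setminus S)$ and the sum is over all steps.
Step $i$ is \emph{fresh} if at least half of the tokens in $T_i$ lie outside $S$.
\end{definition}

For example, a step is fresh whenever $|T_i|\ge2k$.

\begin{lemma} \label{lem:shift}
Suppose that the key is hidden. Let $\epsilon,\mu>0$ and $\tau<\mu$, and put
\[
\gamma=\frac{(\mu-\tau)^2}{2(\mu+\epsilon^{-2})}.
\]
Let $F$ be the event that $M\ge\mu k$ and $\Delta(S)<\tau\epsilon^2k$.
Then $\E[e^{\gamma k}\one_F]\le1$.
\end{lemma}

\begin{theorem} \label{thm:text}
In the setting of \Cref{lem:shift},
\[
\Pr\big[k\ge\lambda,\ M\ge\mu k,\text{ and }\TextDetect\text{ with threshold }\tau\text{ rejects}\big]\le e^{-\gamma\lambda}.
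\]
In particular, let $\epsilon,\eta,\delta,c_1,c_2$ be positive constants.
The probability that $k\ge\lambda$, at least $\delta k$ steps are good and fresh, and $\TextDetect$ with threshold $\ttext$ rejects is $e^{-\Omega(\lambda)}$.
\end{theorem}

The proofs are in \Cref{app:shift,app:text}.
Two examples show that the conditions of \Cref{thm:text} can be met, and that the word ``fresh'' cannot be deleted.
\begin{itemize}
\item In the \emph{pairs language}, $n=2\lambda$, the distribution $q^i$ is uniform on $\{2i-1,2i\}$, and generation lasts $\lambda$ steps.
\item In the \emph{ladder language}, $n=\lambda$ and the first token is $1$. After token $j$, the next token is uniform on $\{j,j+1\}$. Generation stops at token $\lambda$.
\end{itemize}

\begin{proposition} \label{prop:examples}
Let $u=0$, $0<\epsilon\le1$, and $(\delta,c_1,c_2)=(\frac12,28,\frac12)$, and fix $0<\eta\le\frac12$. These choices give $\ttext\ge1/1120$.
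In both languages the response is admissible with overwhelming probability. Moreover:
\begin{enumerate}
\item In the pairs language every step is fresh.
\item In the ladder language \Cref{ass:indep} holds, yet $\TextDetect$ with threshold $\ttext$ accepts with probability at most $\exp(-\lambda\epsilon^2\ttext^2/2)$.
\item If $\epsilon=\lambda^{-1/10}$, then \Cref{ass:norm,ass:linear} hold at all steps with overwhelming probability.
\end{enumerate}
\end{proposition}

The proof is in \Cref{app:examples}.
Both examples can be given a Gaussian posterior, by taking $\wwat=0$, $\wstar=-\Delta$, and $\ell^i=\ln q^i-\wstar$.

For the ladder with $\epsilon=\lambda^{-1/10}$, the failure bound $2\exp(-\sqrt\lambda\,\epsilon^4\ttext^2/2)$ derived in \cite{cgmr} is negligible, while the detector almost always fails.
One invalid step is in the proof of \cite[Lemma 2]{cgmr}, where an upper bound on $1/q^i_t$ is multiplied by $\Delta_t$, which may be negative.

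\subsection{Detecting the watermark after arbitrary changes to the model} \label{sec:prior}
A real adversary can learn something about the key from the released biases.
To capture this, let $\ell$ and a vector $a\in\R^n$ be fixed and public, and draw $\wstar\sim\calN(a,\sigma^2I)$ independently of $\Delta$.
The posterior of $\wstar$ then has covariance $(\epsilon^{-2}+\sigma^{-2})^{-1}I$, which tends to that of \Cref{def:posterior} as $\sigma\to\infty$.

Given $\wwat$ and independent coins, the adversary now chooses any distribution $P$ on $\calX$, and the response is $x\sim P$.
We measure entropy and quality using the original model.
Let $Q(x)=\prod_iq^i_{x_i}$ and $M^*=\sum_iq^i([n]\setminus S)$.

\begin{theorem} \label{thm:prior}
Let $\epsilon,\sigma,\mu>0$ and $\tau<\mu$, and put
\[
\beta=\frac{(\mu-\tau)^2}{16(\mu+\sigma^{-2})},\qquad
\beta'=\frac{(\mu-\tau)^2}{8(\epsilon^{-2}+\sigma^{-2})}.
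\]
For every adversary, the probability that $k\ge\lambda$, $M^*\ge\mu k$, $P(x)\le e^{\beta k}Q(x)$, and $\TextDetect$ with threshold $\tau$ rejects is at most $e^{-\beta\lambda}+e^{-\beta'\lambda}$.
\end{theorem}

Thus removing the watermark from text with large missing mass costs a log-likelihood ratio of $\beta$ per distinct token, where $\beta$ does not depend on $\epsilon$.
The proof is in \Cref{app:prior}.

\appendix
\section{Appendix}
\subsection{Concentration bounds}
These standard bounds are used only for \Cref{prop:examples} and \Cref{thm:prior}.

\begin{fact}[Gaussian tail] \label{fact:tail}
If $X\sim\calN(0,v)$ and $y\ge0$, then $\Pr[X\ge y]\le e^{-y^2/(2v)}$.
\end{fact}

\begin{fact}[Hoeffding] \label{fact:hoeffding}
If $X$ is a sum of $n$ independent $\{0,1\}$-valued variables and $y\ge0$, then $\Pr[X\ge\E X+yn]\le e^{-2y^2n}$.
\end{fact}

\subsection{Deferred proofs}

\subsubsection{Proof of \Cref{thm:stated}} \label{app:stated}
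\begin{proof}
An admissible response requires $n\ge\lambda$.
If \Cref{ass:norm,ass:linear} hold at even one step $i$, then
\[
e^{d_t}/B\le e^{d_t}/Z_i\le1+\eta+d_t\qquad\text{for all }t\in[n].
\]
The inequality $e^y/B\le1+\eta+y$ fails as $y\to\pm\infty$, so this forces $|d_t|\le K$ for all $t$, where $K$ depends only on $B$ and $\eta$.
Condition on $\wwat$ and the adversary's coins.
Then $z$ is fixed, so the coordinates of $d=z-\wstar$ are independent Gaussians of variance $\epsilon^2$.
Whatever its mean, each lies in $[-K,K]$ with probability at most $\rho=\Pr[|\calN(0,\epsilon^2)|\le K]$, a constant less than $1$.
The event in the theorem therefore has probability at most $\rho^n\le\rho^\lambda$.
\end{proof}

\subsubsection{Proof of \Cref{lem:shift}} \label{app:shift}
\begin{proof}
Condition on $q$ and $u$.
The key and the response have joint density
\[
f(\Delta,x)=(2\pi\epsilon^2)^{-n/2}\,e^{-\|\Delta\|^2/(2\epsilon^2)}\prod_ip^i_{x_i}.
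\]
Fix $x$, and hence $S$ and $k$. Let $s=(\mu-\tau)/(\mu+\epsilon^{-2})>0$, and replace $\Delta$ by $\Delta+s\one_S$.
This adds $2s\Delta(S)+s^2k$ to $\|\Delta\|^2$.
Since $x_i\in S$, by \eqref{eq:softmax} it multiplies $p^i_{x_i}$ by
\[
\frac{e^s}{e^s(1-m_i)+m_i}=\frac1{1-(1-e^{-s})m_i}\ge e^{(1-e^{-s})m_i}.
\]
For $(\Delta,x)\in F$, using $1-e^{-s}\ge s-s^2/2$, we obtain
\begin{align*}
f(\Delta+s\one_S,x)
&\ge f(\Delta,x)\exp\left((1-e^{-s})M-\frac{s\Delta(S)}{\epsilon^2}-\frac{s^2k}{2\epsilon^2}\right)\\
&\ge f(\Delta,x)\exp\left(k\Big[s(\mu-\tau)-\frac{s^2}2(\mu+\epsilon^{-2})\Big]\right)
= e^{\gamma k}f(\Delta,x).
\end{align*}
For each fixed $x$ the shift is a translation of $\R^n$, so
\[
\E[e^{\gamma k}\one_F]
\le\sum_{x\in\calX}\int_{\R^n}f(\Delta+s\one_S,x)\,d\Delta
=\sum_{x\in\calX}\int_{\R^n}f(\Delta,x)\,d\Delta\le1. \qedhere
\]
\end{proof}

\subsubsection{Proof of \Cref{thm:text}} \label{app:text}
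\begin{proof}
By \eqref{eq:reject}, the first event implies $e^{\gamma k}\one_F\ge e^{\gamma\lambda}$.
By \Cref{lem:shift} and Markov's inequality, its probability is at most $e^{-\gamma\lambda}$.

For the second claim, take $\mu=\delta/(2c_1)$.
A good and fresh step has $m_i\ge|T_i\setminus S|/(c_1|T_i|)\ge1/(2c_1)$, so $\delta k$ such steps give $M\ge\mu k$.
Summing $q^i_t\ge c_2p^i_t$ over $T_i$ shows that good steps exist only if $c_2\le1$.
In that case $\mu-\ttext\ge\alpha/2>0$, and the first claim applies with $\tau=\ttext$ and a constant $\gamma>0$.
\end{proof}

\subsubsection{Proof of \Cref{prop:examples}} \label{app:examples}
\begin{proof}
We have $\ttext=\frac1{112}\big(\frac12-\eta\epsilon\sqrt{2/\pi}\big)\ge\frac1{1120}$.
In both languages generation stops almost surely, with $k=\lambda$.

Call $t$ \emph{large} if $|\Delta_t|>2$.
Tokens are large independently, each with probability below $0.05$.
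By \Cref{fact:hoeffding}, with overwhelming probability at most $n/10$ are large.
Consider the $\lambda$ steps at which a new token appears.
Each token belongs to the support of one of these steps in the pairs language, and of at most two in the ladder.
So at least $4\lambda/5$ of these steps have no large token in their support.
Such a step is good.
This is immediate if $|T_i|=1$, and otherwise both $t\in T_i$ satisfy
\[
p^i_t\ge\frac1{1+e^4}>\frac1{56}=\frac1{c_1|T_i|}
\qquad\text{and}\qquad
q^i_t=\frac12\ge c_2p^i_t.
\]
This proves admissibility.

For (1), exactly one token of each pair appears in the response.

For (2), the distinct tokens always appear in the order $1,\dots,\lambda$, so their key values are independent.
The detector accepts only if $\Delta([\lambda])\ge\ttext\epsilon^2\lambda$.
Since $\Delta([\lambda])\sim\calN(0,\lambda\epsilon^2)$, the bound follows from \Cref{fact:tail}.

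For (3), \Cref{fact:tail} gives $\max_t|\Delta_t|\le\lambda^{-1/20}$ except with probability at most $2n\exp(-\lambda^{1/10}/2)$.
As $d=\Delta$, we then have $Z_i=1+o(1)$ and $e^{d_t}/Z_i-1-d_t=o(1)$, uniformly in $i$ and $t$.
\end{proof}

\subsubsection{Proof of \Cref{thm:prior}} \label{app:prior}
\begin{proof}
Let $g=\wstar-a$ and $\zeta=g/\sigma^2-\Delta/\epsilon^2$.
The vectors $\zeta$ and $\wwat=a+g+\Delta$ are jointly Gaussian with cross-covariance $I-I=0$.
Hence $\zeta$ is independent of $\wwat$, and so of $x$.
Given $x$, we have $\zeta(S)\sim\calN(0,k(\sigma^{-2}+\epsilon^{-2}))$, and \Cref{fact:tail} gives
\[
\Pr\big[k\ge\lambda\text{ and }\zeta(S)>(\mu-\tau)k/2\big]\le e^{-\beta'\lambda}.
\]

Let $G$ be the event in the theorem, intersected with $\zeta(S)\le(\mu-\tau)k/2$, and let $\tau'=(\mu+\tau)/2$.
By \eqref{eq:reject}, on $G$ the pair $(g,x)$ lies in the set
\[
F^*=\{(g,x): M^*\ge\mu k\text{ and }g(S)<\tau'\sigma^2k\}.
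\]
The original model is the fixed model with biases $a$, watermarked with key $g$ and left unedited.
Apply \Cref{lem:shift} to it with $(\sigma,\tau')$ in place of $(\epsilon,\tau)$, so that $\gamma=2\beta$.
On $G$ we have $P(x)\le e^{\beta k}Q(x)\le e^{-\beta\lambda}e^{2\beta k}Q(x)$, and therefore
\[
\Pr[G]=\E\sum_{x\in\calX}P(x)\one_G
\le e^{-\beta\lambda}\,\E_g\sum_{x\in\calX}Q(x)\,e^{2\beta k}\,\one_{F^*}(g,x)\le e^{-\beta\lambda}.
\]
Adding the two bounds proves the theorem.
\end{proof}

\end{document}
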